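\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Pmax}{\mathsf{P}}
\newcommand{\ih}{{\hat\imath}}
\newcommand{\nC}[1]{\left\|#1\right\|_C}

\title{Learning DeepMDPs in Stochastic Environments:\\
Cross-Prediction Is Optimal and Self-Prediction Is Exponentially Worse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A DeepMDP is an encoder together with a latent model of rewards and transitions. Small DeepMDP losses are known to imply a good representation. In a stochastic environment, however, the empirical transition loss is biased toward encoders that discard information. We show how to learn a DeepMDP in spite of this. Our estimator, \emph{cross-prediction}, tests each of $N$ candidate models against the Kantorovich potentials that separate it from the other candidates. It returns a model that is close to the environment in the bisimulation metric, at rate $\sqrt{\log N/n}/(1-\gamma)$, and it tolerates misspecification. It needs no decoder, determinism, Lipschitz constant or completeness assumption, and the dimensions of the observation and latent spaces play no role. The local guarantee holds along a single trajectory of an arbitrary MDP. The guarantee for control requires coverage and is minimax optimal. We then prove that comparing encoders matters. Any rule that scores each model on its own latent data needs $2^{\Omega(H)}$ transitions, or $2^{\Omega(\sqrt H)}$ complete episodes, where $H=1/(1-\gamma)$. This holds with two candidates, one of them exact, on problems that cross-prediction solves with $O(H^3)$ transitions.
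\end{abstract}

\section{Introduction}

Most of what a reinforcement learning agent observes has no bearing on its task. It is therefore attractive to encode each observation as a latent state and to model only the latent dynamics. \citet{gelada2019} gave this idea a theory. Their DeepMDP has two losses: the error of the predicted reward, and the Wasserstein distance between the predicted and the true law of the next latent state. When both are small, the latent model predicts values well and the encoder keeps behaviorally different states apart.

That theory starts from small losses and leaves open how to obtain them. The transition loss involves the whole law of the successor of a state, while the data contain one successor. \citet{gelada2019} avoided the difficulty in their experiments by treating the environment as deterministic. \citet{jiang2024} identified it as a form of the double sampling problem: the encoder chooses its own prediction targets, so a low empirical loss may only mean that the targets are easy. Existing finite-sample remedies restrict how observations are generated, or require a model class that can describe the dynamics of every wrong encoder \citep{misra2020,amortila2024}. The basic question remains. If one of our candidate models is a good DeepMDP, can we use sampled transitions to find a good one?

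We answer this question positively. The distance from a model to the environment is hard to measure, but the bisimulation distance between two \emph{models} is determined by the models alone. Kantorovich duality turns this distance into a prediction on which the two disagree, and one successor gives an unbiased check of each side's prediction. Two models that both pass the check are close to each other. A model that passes against every candidate is therefore close to the best one. We call the resulting estimator \emph{cross-prediction}. It combines the bisimulation metric with the minimum distance method of \citet{yatracos1985} and the pairwise comparisons of \citet{xie2021}.

One might hope to obtain the same guarantee from a better self-prediction loss, perhaps with a regularizer against collapse or a longer rollout. We show that this is impossible. We construct a decoy encoder that is pure noise at the moment of decision, and whose latent statistics match those of an exact encoder up to an exponentially small error. No score computed from a model's own latent data ranks the two reliably, even when both are scored on the same sample.

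Section~\ref{sec:background} fixes notation and Section~\ref{sec:cross} defines the estimator. Sections~\ref{sec:global} and~\ref{sec:local} give its global and local guarantees, with a matching lower bound for the former. Section~\ref{sec:self} contains the lower bound for self-prediction. Our results are statistical, and we make no claim of computational efficiency. All proofs are in Appendix~\ref{app:proofs}.

\section{Background}\label{sec:background}

\subsection{Markov Decision Processes}

The environment is an MDP $\cM=\langle\cS,\cA,R,P,\gamma\rangle$ with finitely many actions and $\gamma\in(0,1)$. A transition $(s,a,r,s')$ has $s'\sim P(\cdot|s,a)$ and a reward $r\in[0,1]$ with mean $R(s,a)$. All spaces are standard Borel, and all functions and kernels are Borel. We write $\mu g=\int g\,d\mu$.

We fix a finite set $\cB$ of distributions over actions, which lists the choices that the model should describe. Two cases are of interest.
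\begin{itemize}
\item In the \emph{global} case, $\cB$ consists of the point masses on all actions.
\item In the \emph{local} case, $\cB=\{b\}$, where $b$ is a fixed distribution from which the actions in the data are drawn.
\end{itemize}
A policy is a map $\pi:\cS\to\cB$, with transition kernel $P^\pi$ and value function $V^\pi$. Let $V=\sup_\pi V^\pi$. This is the optimal value function in the global case and the value function of $b$ in the local case. We also write
\[
\Pmax g(s)=\max_{\beta\in\cB}\sum_a\beta(a)\int g(s')\,P(ds'|s,a).
\]

\subsection{Latent Space Models}

A latent space model consists of an MDP $\langle\bar\cS,\cA,\bar R,\bar P,\gamma\rangle$ with rewards in $[0,1]$ and an encoder $\phi:\cS\to\bar\cS$. Let $\phi P(\cdot|s,a)$ denote the law of $\phi(s')$. The model is \emph{exact} if $R(s,a)=\bar R(\phi(s),a)$ and $\phi P(\cdot|s,a)=\bar P(\cdot|\phi(s),a)$ for all $s,a$. Exactness places no restriction on how the rest of the observation evolves.

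The learner is given $N$ candidates $(\bar\cS_i,\bar R_i,\bar P_i,\phi_i)$. Their latent spaces may be continuous and need not be related to one another.

\subsection{Wasserstein and Bisimulation Metrics}

Let $\cX$ be the disjoint union of $\cS,\bar\cS_1,\dots,\bar\cS_N$. We regard it as one MDP, with reward $R$ and kernel $P$, in which each part follows its own dynamics. For a pseudometric $d\le1$ on $\cX$, let $\cF_d$ be the set of $1$-Lipschitz functions $\cX\to[0,1]$. The Wasserstein distance is $W_d(\mu,\nu)=\sup_{f\in\cF_d}(\mu f-\nu f)$.

\begin{lemma}\label{lem:metric}
There is a unique totally bounded Borel pseudometric $d\le 1$ on $\cX$ such that
\begin{equation}\label{eq:metric}
d(x,y)=\max_{\beta\in\cB}\sum_a\beta(a)\Big[(1-\gamma)|R(x,a)-R(y,a)|+\gamma W_d\big(P(\cdot|x,a),P(\cdot|y,a)\big)\Big].
\end{equation}
Its restriction to a union of parts depends only on those parts. The set $\cF_d$ is compact in the supremum norm and contains $(1-\gamma)V$.
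\end{lemma}

In the global case $d$ is the bisimulation metric of \citet{ferns2004,ferns2011}. In the local case it averages over actions, in the spirit of \citet{castro2020}. The lemma is a version of their fixed point results, and we prove it only to dispense with continuity assumptions.

\subsection{DeepMDP Losses}

\begin{defn}
The \emph{bisimulation error} of model $i$ is $\Delta_i(s)=d(s,\phi_i(s))$. Its \emph{DeepMDP loss} is
\[
L_i(s)=\max_{\beta\in\cB}\sum_a\beta(a)\Big[(1-\gamma)\big|R(s,a)-\bar R_i(\phi_i(s),a)\big|+\gamma W_d\big(\phi_iP(\cdot|s,a),\bar P_i(\cdot|\phi_i(s),a)\big)\Big].
\]
\end{defn}

This loss combines the two losses of \citet{gelada2019}, with the model's own bisimulation metric as the metric on its latent space. It vanishes for an exact model, and it cannot be reduced by rescaling the latent space.

\begin{lemma}\label{lem:loss}
For every model, $|\Delta_i-L_i|\le\gamma\Pmax\Delta_i$.

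Suppose moreover that $\bar R_i$ and $\bar P_i$ are $K_R$- and $K_P$-Lipschitz for some latent metric $\bar d$, with $\gamma K_P<1$. Let $L_R(s,a)$ be the absolute reward error and $L_P(s,a)$ the transition loss in $W_{\bar d}$. Then
\[
\frac{L_i(s)}{1-\gamma}\le\max_{\beta\in\cB}\sum_a\beta(a)\Big[L_R(s,a)+\frac{\gamma K_R}{1-\gamma K_P}L_P(s,a)\Big].
\]
\end{lemma}

The second statement lets us compare with any model that is good in the original sense. We do not assume Lipschitz constants anywhere else.

\section{Cross-Prediction}\label{sec:cross}

Assume that the actions in the data are drawn from a known behavior policy $b(\cdot|s)$, and that $\beta(a)\le A\,b(a|s)$ for all $\beta\in\cB$. In the global case with uniform actions, $A=|\cA|$. In the local case, $A=1$.

\subsection{Witnesses}

The \emph{disagreement} of models $i$ and $j$ at an observation is
\[
D_{ij}(s)=d(\phi_i(s),\phi_j(s)).
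\]
It does not depend on the unknown $R$ and $P$. For each pair $i<j$ and each $s$, evaluate~\eqref{eq:metric} at $(\phi_i(s),\phi_j(s))$. Choose a maximizing $\beta_s\in\cB$, signs $\epsilon_{s,a}\in\{\pm1\}$ that attain the absolute values, and potentials $f_{s,a}:\bar\cS_i\sqcup\bar\cS_j\to[0,1]$ that attain the Wasserstein distances. We call these the \emph{witness} of the pair. For $l\in\{i,j\}$, the \emph{residual} of model $l$ on a transition is
\begin{equation}\label{eq:residual}
E^l_{ij}=\frac{\beta_s(a)}{b(a|s)}\Big[(1-\gamma)\,\epsilon_{s,a}\big(\bar R_l(\phi_l(s),a)-r\big)+\gamma\Big(\int f_{s,a}\,d\bar P_l(\cdot|\phi_l(s),a)-f_{s,a}(\phi_l(s'))\Big)\Big].
\end{equation}
Each model predicts its own next latent state, but both encoders choose the question. Let $\bar E^l_{ij}(s)$ be the mean of the residual given $s$.

\begin{lemma}\label{lem:witness}
The witness can be chosen measurably, and for all $s$,
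\[
|\bar E^l_{ij}(s)|\le L_l(s),\qquad
\bar E^i_{ij}(s)-\bar E^j_{ij}(s)\ \ge\ D_{ij}(s)-\gamma\Pmax D_{ij}(s).
\]
\end{lemma}

The first inequality says that a good model passes every test. The second says that two models can both pass only if their present disagreement is explained by a larger disagreement one step later. This suggests testing them where they disagree most.

\subsection{The Estimator}

\begin{defn}[Cross-prediction]\label{def:cross}
Given $n$ transitions and a parameter $C\in[1,n]$:
\begin{enumerate}
\item For each pair $i<j$, keep the $\lfloor n/C\rfloor$ transitions with the largest $D_{ij}(s)$, breaking ties at random. Let $\hat E^i_{ij}$ and $\hat E^j_{ij}$ be the average residuals on them.
\item Let $T_l$ be the largest value of $|\hat E^l_{ij}|$ over the pairs that contain $l$.
\item Return a model $\ih$ that minimizes $T_l$.
\end{enumerate}
\end{defn}

\section{Global Bounds}\label{sec:global}

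In this section the data are $n$ independent transitions with $s\sim\xi$. The upper bounds hold for any $\cB$, and are of most interest in the global case.

\subsection{Coverage}

Let $\cU_C$ be the set of probability distributions $\mu\le C\xi$. We measure errors uniformly over this set:
\[
\nC{g}=\sup_{\mu\in\cU_C}\mu|g|.
\]
The \emph{leakage} is the largest mass that a single step can push above the bound $C\xi$:
\[
\zeta_C=\sup_{\mu\in\cU_C}\ \sup_\pi\ (\mu P^\pi-C\xi)_+(\cS).
\]
It is zero or small in several standard situations.

\begin{lemma}\label{lem:coverage}
For every $g:\cS\to[0,1]$ we have $\nC{\Pmax g}\le\nC{g}+\zeta_C$. Moreover:
\begin{enumerate}
\item In the local case, $\zeta_1=0$ if $\xi$ is stationary under $b$.
\item If $P(\cdot|s,a)\le C\xi$ for all $s,a$, then $\zeta_C=0$.
\item Let $s=(u,y)$ and $\xi=\xi_1\otimes\mathcal N(0,I)$. Suppose that the law of $u'$ given $(s,a)$ is at most $\kappa\xi_1$, and that $y$ independently follows a stationary Gaussian autoregression with coefficient $\rho\in(0,1)$, in any dimension. Then $\zeta_C\le\kappa^qC^{1-q/2}$ with $q=1+\rho^{-2}$.
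\end{enumerate}
\end{lemma}

The second condition is the pushforward condition of \citet{xie2021}. The third describes a temporally correlated distractor, for which that condition fails for every $C$.

\subsection{Bisimulation Error Bound}

\begin{theorem}\label{thm:global}
Take any MDP, any $N$ latent space models, any $\xi$, any $C\in[1,n]$ and any $\delta\in(0,1)$. With probability at least $1-\delta$, cross-prediction returns a model with
\[
\nC{\Delta_\ih}\ \le\ \frac1{1-\gamma}\left(3\min_j\nC{L_j}+2\zeta_C+14\sqrt{\frac{CA\log(4N^2/\delta)}{n}}\right).
\]
\end{theorem}

Suppose that $\zeta_C=0$. If we could measure the DeepMDP losses and pick the best model, Lemma~\ref{lem:loss} would give the bound $\min_j\nC{L_j}/(1-\gamma)$. Cross-prediction loses a factor of three against this and adds a statistical term. Since no candidate has to be exact, the theorem also applies to a finite net of a parametric family.

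\subsection{Value, Representation and Suboptimality Bounds}

A small bisimulation error implies the guarantees that one expects of a DeepMDP. In particular, the selected model has a small true DeepMDP loss, although this loss was never estimated.

\begin{corollary}\label{cor:consequences}
Let $\phi,\Delta,L$ belong to the selected model, and let $\hat\pi$ be its optimal latent policy composed with $\phi$. Then for all $s,t\in\cS$,
\begin{align*}
\nC{L}&\le2\nC{\Delta}+\zeta_C,\\
(1-\gamma)\,|V(s)-V(\phi(s))|&\le\Delta(s),\\
|d(s,t)-d(\phi(s),\phi(t))|&\le\Delta(s)+\Delta(t),\\
\nC{V-V^{\hat\pi}}&\le\frac{2\nC{\Delta}+\zeta_C}{(1-\gamma)^2}.
\end{align*}
\end{corollary}

Here $V(\phi(s))$ and $d(\phi(s),\phi(t))$ are computed in the latent model alone.

\subsection{Lower Bounds}

The statistical term in Theorem~\ref{thm:global} has the best possible dependence on $n$, $N$, $C$, $A$ and $\gamma$.

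\begin{theorem}\label{thm:minimax}
Consider the global case with $A\ge2$ uniformly sampled actions. Let $C\ge3$, $\gamma\ge1/2$, $n\ge1$ and $N=2^K$ with $K\ge1$. There are $N$ models, a distribution $\xi$, and a family of environments, each with $\zeta_C=0$ and an exact candidate, with the following property. Every learner, even one that may output a model outside the class, has on some environment
\[
\E\nC{\Delta}\ \ge\ \frac1{100}\min\left\{1,\ \frac1{1-\gamma}\sqrt{\frac{CAK}{n}}\right\}.
\]
\end{theorem}

The leakage term cannot be replaced by the assumption that the data cover everything the agent can reach. The next result adapts the over-coverage construction of \citet{foster2022} to exact latent models.

\begin{proposition}\label{prop:leak}
For every $n$ there are two models with four latent states, a distribution $\xi$, and a family of single-action environments with initial state $s_0$, such that the following hold. In each environment one model is exact, and the state distribution at every time from $s_0$ is at most $12\xi$. Given $n$ transitions, every learner has $\Delta(s_0)\ge\gamma^2/4$ with probability at least $1/3$ on some environment.
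\end{proposition}

\section{Local Bounds}\label{sec:local}

The local theory of \citet{gelada2019} measures losses under a stationary distribution. In our local case with stationary $\xi$, Theorem~\ref{thm:global} applies with $C=A=1$ and $\zeta_1=0$. One can also remove stationarity and independence altogether.

\begin{theorem}\label{thm:local}
Consider the local case, any MDP and any $N$ latent space models. Draw one trajectory $s_1,a_1,r_1,\dots,s_{n+1}$ from any initial state, with $a_t\sim b$. With probability at least $1-\delta$, cross-prediction with $C=1$ returns a model with
\[
\frac1n\sum_{t=1}^n\Delta_\ih(s_t)\ \le\ \frac1{1-\gamma}\left(3\min_j\frac1n\sum_{t=1}^nL_j(s_t)+7\sqrt{\frac{\log(4N^2/\delta)}{n}}\right).
\]
\end{theorem}

The bound concerns the visited states and involves no mixing time. It allows distractors that never mix and distractors that respond to the agent's actions.

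\section{The Limits of Self-Prediction}\label{sec:self}

Cross-prediction evaluates two encoders jointly on each observation. Common objectives evaluate one encoder at a time. We now show that this difference can cost exponentially many samples.

\subsection{Self-Scoring Rules}

\begin{defn}
Let $Y_i$ be the dataset, including actions and rewards, with every observation $s$ replaced by $\phi_i(s)$. A \emph{self-scoring rule} computes a real score $G_i(Y_i)$ for each model and returns a model of smallest score, breaking ties in a fixed order. The functions $G_i$ are arbitrary and may depend on the whole model class. They and the order may be random, independently of the data.
\end{defn}

Minimizing the empirical DeepMDP loss is a self-scoring rule. So is minimizing a latent likelihood, a contrastive loss \citep{oord2018}, a bisimulation regression loss \citep{zhang2021}, or a multi-step latent or reward prediction loss \citep{schwarzer2021,schrittwieser2020}, when the targets come from the model being scored. Any regularizer on the weights or on the latent distribution may be added.

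\subsection{An Exponential Separation}

\begin{theorem}\label{thm:self}
Let $k\ge1$ and $J\ge4200$ be integers, $H=kJ$ and $\gamma=1-1/H$. There are two models, a distribution $\xi$, and two environments with two actions such that the following hold in the global case.
\begin{enumerate}
\item Model $i$ is exact in environment $i$, and $\zeta_C=0$ for $C=2H+5$.
\item In each environment, the optimal policy of the other model is suboptimal by at least $\frac1{16(1-\gamma)}$ under a fixed initial distribution $\mu_0\in\cU_C$.
\item Let the data be $n$ independent episodes that start from $\xi$ and take uniform actions. For every self-scoring rule there is an environment in which it returns the wrong model with probability at least
\begin{align*}
&\tfrac14-n\,2^{-J/4}&&\text{if each episode is cut after $k$ transitions,}\\
&\tfrac14-n\,(2^{-J/4}+2^{-k})&&\text{if the episodes are complete.}
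\end{align*}
\item Cross-prediction, run on the first transition of each episode, returns the exact model with probability at least $1-\delta$ from $O(H^3\log(2/\delta))$ episodes.
\end{enumerate}
\end{theorem}

Taking $k=1$ shows that a self-scoring rule needs $2^{\Omega(H)}$ transitions to succeed with probability $4/5$. Taking $J=4k$ shows that it needs $2^{\Omega(\sqrt H)}$ complete episodes, however long its rollouts are.

The two models share one latent MDP, whose state is a clock and a real number $v$. The agent bets on the sign of $v$. Then $v$ makes $J$ small Gaussian moves, and its final sign settles the bet. The observation also contains a decoy $z$, which is independent of $v$ when the bet is placed. Each move of $z$ has exactly the law that the latent model prescribes. Its noise, however, is correlated with $v$ in such a way that $z$ approaches $v$, and the two almost coincide when the bet is settled. One encoder reads $v$ and the other reads $z$.

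Equal latent distributions are not enough for the theorem, because two scores with the same law can be reliably ordered on a shared sample. We therefore arrange four datasets in a cycle, each of which is distributed as the decoy of the previous one. No score can increase all the way around a cycle.

\section{Related Work}

\paragraph{Latent models and bisimulation.}
\citet{gelada2019} bound value and bisimulation errors in terms of population losses. \citet{jiang2024} explains the bias of latent likelihood and gives counterexamples to multi-step reward prediction, including an exponential one. Theorem~\ref{thm:self} covers all self-scoring rules at once, on problems that are statistically easy. \citet{vanderlaan2025} study a related form of self-consistency for value functions, and note that calibration cannot recover information that the predictor has lost.

On the positive side, \citet{amortila2024} estimate self-predictive models under a completeness condition that involves every candidate encoder. \citet{misra2020} and \citet{song2024} assume that observations are generated afresh from the latent state. \citet{efroni2022} allow correlated distractors but require nearly deterministic latent dynamics. \citet{freed2026} show that the global optima of an adversarial population objective are bisimulations. \citet{calo2024,calo2026} treat bisimulation metrics as optimal transport distances and use them to fit finite chains, at a cost that grows with the number of states. We know of no earlier finite-sample bound on the bisimulation error that requires only a good candidate and allows arbitrary observation and latent spaces.

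\paragraph{Pairwise comparison.}
Testing each candidate on the functions that separate it from the others, and the factor three, come from density estimation \citep{yatracos1985,devroye2001}. \citet{sun2019} use such tests for models that predict observations. \citet{xie2021} showed that pairwise comparison avoids double sampling for value functions, and \citet{liu2025} give faster tournaments for policy evaluation. These methods compare predictions that lie in a common space. Our candidates predict in different latent spaces, and Lemma~\ref{lem:witness} is what makes them comparable.

\section{Discussion}

The results have three limitations. First, cross-prediction enumerates pairs of models and needs their bisimulation potentials. Its minimax form suggests training against a rival model and a critic that sees both latent states, but we have neither analyzed nor tested such a scheme.

Second, we do not address exploration. Without coverage, an exact candidate does not make learning efficient \citep{modi2020}. The global bound also weakens when distractors mix slowly, although the local bound does not.

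Third, Theorem~\ref{thm:self} concerns objectives as criteria for choosing a model. It does not cover reconstruction losses, critics that see the raw observation, or training dynamics that couple two encoders through a target network.

\section{Conclusions}

DeepMDPs can be learned in stochastic environments from one successor per state, with a sample size that is logarithmic in the number of candidates and independent of dimension. In the global case the rate is optimal. Scoring each encoder on its own latent data can be exponentially worse, whatever the score.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Bisimulation Metric and DeepMDP Losses}

\begin{proof}[Proof of Lemma~\ref{lem:metric}]
The totally bounded Borel pseudometrics bounded by $1$ form a complete space under the supremum norm. Let $d$ be one of them. Every $f\in\cF_d$ is Borel, because $f(x)=\inf_y[f(y)+d(x,y)]$ with $y$ ranging over a countable dense set. The set $\cF_d$ is compact by the Arzel\`a--Ascoli theorem, and it is closed under $f\mapsto1-f$.

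Let $\Gamma(d)$ be the right side of~\eqref{eq:metric}. It is a pseudometric bounded by $1$. It is Borel because $\cF_d$ is separable. A finite net of $\cF_d$ shows that $\Gamma(d)$ is uniformly approximated by pseudometrics built from finitely many bounded functions, so it is totally bounded.

Suppose that $\|d-d'\|_\infty\le\varepsilon$ and $f\in\cF_d$. Then $g(x)=\inf_y[f(y)+d'(x,y)]$ lies in $\cF_{d'}$ and satisfies $f-\varepsilon\le g\le f$. Hence $W_d\le W_{d'}+\varepsilon$. Thus $\Gamma$ is a $\gamma$-contraction and has a unique fixed point $d$.

A Lipschitz function on a union of parts extends to $\cX$ by the same infimum formula, truncated at $1$. The restriction of $d$ therefore solves~\eqref{eq:metric} on those parts, and is determined by them by uniqueness.

Finally, if $f\in\cF_d$ and $\beta\in\cB$, then~\eqref{eq:metric} shows that
\begin{equation}\label{eq:backup}
x\mapsto\sum_a\beta(a)\Big[(1-\gamma)R(x,a)+\gamma\int f\,dP(\cdot|x,a)\Big]
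\end{equation}
lies in $\cF_d$. So does its maximum over $\beta$. Value iteration from $f=0$ gives $(1-\gamma)V\in\cF_d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
For $f\in\cF_d$ we have $f(s')-f(\phi_i(s'))\le\Delta_i(s')$. Therefore
\[
W_d\big(P(\cdot|s,a),\phi_iP(\cdot|s,a)\big)\le\int\Delta_i\,dP(\cdot|s,a).
\]
Equation~\eqref{eq:metric} at $(s,\phi_i(s))$ differs from the definition of $L_i(s)$ only in having $P$ in place of $\phi_iP$. The triangle inequality for $W_d$ gives the first claim.

For the second we follow \citet{gelada2019}. Put $K=(1-\gamma)K_R/(1-\gamma K_P)$. If $d'\le K\bar d$ on $\bar\cS_i$, then $\Gamma(d')\le((1-\gamma)K_R+\gamma KK_P)\bar d=K\bar d$ there. Iterating from $d'=0$ gives $d\le K\bar d$ on $\bar\cS_i$. Hence $W_d\le KW_{\bar d}$ for distributions on $\bar\cS_i$, and the claim follows.
\end{proof}

\subsection{Cross-Prediction}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
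Work with the restriction of $d$ to $\bar\cS_i\sqcup\bar\cS_j$. The objective that defines $f_{s,a}$ is Borel in $s$ and continuous in $f$, and $f$ ranges over a compact metric space. Such an objective has a Borel maximizer \citep[Theorem~18.19]{aliprantis2006}. The evaluation map $(f,x)\mapsto f(x)$ is jointly Borel, being continuous in $f$ and Borel in $x$. The remaining choices are finite.

Taking the mean of~\eqref{eq:residual} given $s$ replaces the importance weight by an average over $a\sim\beta_s$. It replaces $r$ by $R(s,a)$, and $f_{s,a}(\phi_l(s'))$ by its integral against $\phi_lP(\cdot|s,a)$. Since $f_{s,a}$ is $1$-Lipschitz, $|\bar E^l_{ij}|\le L_l$.

In the difference of the two means the true reward cancels. The predicted terms add up to $D_{ij}(s)$ by the choice of witness. Hence
\[
\bar E^i_{ij}(s)-\bar E^j_{ij}(s)=D_{ij}(s)-\gamma\sum_a\beta_s(a)\int\big[f_{s,a}(\phi_i(s'))-f_{s,a}(\phi_j(s'))\big]\,P(ds'|s,a).
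\]
The integrand is at most $d(\phi_i(s'),\phi_j(s'))=D_{ij}(s')$.
\end{proof}

Both upper bounds use the following deterministic step.

\begin{lemma}\label{lem:select}
Let $\cU$ be a set of distributions on $\cS$, and let $\|g\|=\sup_{\mu\in\cU}\mu|g|$. Suppose that, for some $\zeta,\eta\ge0$:
\begin{enumerate}
\item $\|\Pmax g\|\le\|g\|+\zeta$ whenever $g$ is one of the functions $\Delta_j$ or $D_{ij}$;
\item for each pair there is $\mu_{ij}\in\cU$ with $\mu_{ij}D_{ij}=\|D_{ij}\|$ and $|\hat E^l_{ij}-\mu_{ij}\bar E^l_{ij}|\le\eta$ for $l\in\{i,j\}$.
\end{enumerate}
Then $(1-\gamma)\|\Delta_\ih\|\le3\min_j\|L_j\|+2\zeta+2\eta$.
\end{lemma}

\begin{proof}
Let $j$ minimize $\|L_j\|$. Lemma~\ref{lem:loss} gives $\|\Delta_j\|\le\|L_j\|+\gamma(\|\Delta_j\|+\zeta)$, so
\begin{equation}\label{eq:best}
(1-\gamma)\|\Delta_j\|\le\|L_j\|+\zeta.
\end{equation}
This finishes the proof if $\ih=j$. Otherwise consider the pair $\{\ih,j\}$, and drop its subscripts. By the first inequality of Lemma~\ref{lem:witness}, $T_\ih\le T_j\le\|L_j\|+\eta$. Therefore $|\mu\bar E^\ih|\le\|L_j\|+2\eta$, while $|\mu\bar E^j|\le\|L_j\|$. By the second inequality,
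\[
(1-\gamma)\|D\|-\zeta\ \le\ \mu(D-\gamma\Pmax D)\ \le\ |\mu\bar E^\ih|+|\mu\bar E^j|\ \le\ 2\|L_j\|+2\eta.
\]
Add this to~\eqref{eq:best} and use $\Delta_\ih\le\Delta_j+D$.
\end{proof}

\subsection{Global Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:coverage}]
Let $\pi$ attain the maximum in $\Pmax g$, and let $\mu\in\cU_C$. The measure $\mu P^\pi$ is the sum of $\mu P^\pi\wedge C\xi$ and a measure of mass at most $\zeta_C$. Since $C\ge1$, the first summand can be increased to an element of $\cU_C$. Hence $\mu\Pmax g\le\nC{g}+\zeta_C$.

Items 1 and 2 are immediate. For item 3, let $h$ be the density of the $y$-marginal of $\mu$ with respect to $\mathcal N(0,I)$. Then $h\le C$ and $\|h\|_2^2\le C$. The density of $\mu P^\pi$ with respect to $\xi$ is at most $\kappa\,U_\rho h$, where $U_\rho$ is the Gaussian noise operator. Hypercontractivity \citep{nelson1973} states that $\|U_\rho h\|_q\le\|h\|_2$ for $q=1+\rho^{-2}$. Since $(x-C)_+\le x^q/C^{q-1}$ for $x\ge0$, we get $\zeta_C\le\kappa^qC^{q/2}/C^{q-1}$.
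\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Put $\lambda=\log(4N^2/\delta)$, $x=\sqrt{CA\lambda/n}$, $M=n/C$ and $m=\lfloor M\rfloor$. Since $\Delta_\ih\le1$, we may assume that $x\le1/14$. Note that $m\ge M/2$. We verify the conditions of Lemma~\ref{lem:select} with $\cU=\cU_C$, $\zeta=\zeta_C$ and $\eta=7x$. The first is Lemma~\ref{lem:coverage}.

Fix a pair and write $D=D_{ij}$. Let $w_t$ be independent uniform variables on $[0,1]$, used to break ties, and set
\[
u_t=\xi\big(D>D(s_t)\big)+w_t\,\xi\big(D=D(s_t)\big).
\]
The $u_t$ are independent and uniform. Almost surely the estimator keeps the $m$ transitions with the smallest $u_t$. Let $\mu^p$ be the law of $s_t$ given $u_t<p$, and put $\mu_{ij}=\mu^{1/C}$. Its density with respect to $\xi$ is at most $C$, equals $C$ where $D$ exceeds some threshold, and equals $0$ where $D$ is below it. Hence $\mu_{ij}\in\cU_C$ and $\mu_{ij}D=\nC{D}$.

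Let $p$ be the $(m+1)$-st smallest $u_t$, with $p=1$ if $m=n$. Given $p$ and the set of kept indices, the kept transitions are independent, with states drawn from $\mu^p$. The bracket in~\eqref{eq:residual} lies in $[-1,1]$. Each residual is therefore bounded by $A$, and its conditional second moment is at most $\sum_a\beta_s(a)^2/b(a|s)\le A$. By Bernstein's inequality, with probability at least $1-2e^{-\lambda}$,
\[
|\hat E^l_{ij}-\mu^p\bar E^l_{ij}|\le\sqrt{\frac{2A\lambda}{m}}+\frac{4A\lambda}{3m}\le2x+\frac83x^2\le3x.
\]

Next put $\tau=2\sqrt{\lambda/M}\le2x$. If $Cp>1+\tau$, then a binomial variable of mean $(1+\tau)M$ is at most $M$. If $Cp<1-\tau$, then a binomial variable of mean $(1-\tau)M$ exceeds $M$. By Chernoff's bounds each event has probability at most $e^{-\tau^2M/4}=e^{-\lambda}$. Outside these events,
\[
\mathrm{TV}(\mu^p,\mu^{1/C})\le1-\frac{\min(p,1/C)}{\max(p,1/C)}\le|Cp-1|\le2x.
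\]
Since $|\bar E^l_{ij}|\le1$, this gives $|\mu^p\bar E^l_{ij}-\mu_{ij}\bar E^l_{ij}|\le4x$. A union bound over the pairs and $l$ shows that the second condition fails with probability at most $3N^2e^{-\lambda}\le\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consequences}]
The first bound follows from Lemmas~\ref{lem:loss} and~\ref{lem:coverage}, the second from Lemma~\ref{lem:metric}, and the third from the triangle inequality.

For the last, let $q(x,\beta)$ be the function~\eqref{eq:backup} with $f=(1-\gamma)V$. It is $1$-Lipschitz in $x$, and $\hat\pi(s)$ maximizes $q(\phi(s),\cdot)$. Hence $(1-\gamma)V(s)-q(s,\hat\pi(s))\le2\Delta(s)$. The function $g=(1-\gamma)(V-V^{\hat\pi})$ takes values in $[0,1]$ and thus satisfies $g\le2\Delta+\gamma\Pmax g$. Lemma~\ref{lem:coverage} gives $(1-\gamma)\nC{g}\le2\nC{\Delta}+\zeta_C$.
\end{proof}

\subsection{Lower Bounds for All Learners}

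\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $\eta=\min\{\sqrt{CAK/(32n)},\,(1-\gamma)/2\}$, so that $\eta\le1/4$. The states are $(c,u)$ for $c\in\{1,\dots,K\}$ and $u\in\{\pm1\}$, and two absorbing states \textsf{win} and \textsf{lose}. The reward is $1$ at \textsf{win} and $0$ elsewhere. Environments are indexed by $\theta\in\{\pm1\}^K$. At $(c,u)$, the first action stays with probability $1/2+\theta_c\eta$ and otherwise moves to $(c,-u)$. Every other action leads to \textsf{win} if $u=1$ and to \textsf{lose} if $u=-1$. The candidates are these $2^K$ MDPs with the identity encoder.

Let $\xi$ give mass $1/(2KC)$ to each $(c,u)$ and split the rest equally between the absorbing states. The first action is doubly stochastic, and $C\xi$ gives each absorbing state mass $(C-1)/2\ge1$. Hence $\zeta_C=0$.

Consider two environments with opposite values of $\theta_c$, and their bisimulation metric. Let $D$ be the smaller, over $u$, of the distances between their two copies of $(c,u)$. We have $D\le\gamma$, because the immediate rewards agree. Copies with opposite signs are at distance at least $\gamma$, by the second action. Under the first action, any coupling of the successors of the two copies of $(c,u)$ has opposite signs with probability at least $2\eta$. By Kantorovich duality, $D\ge\gamma[(1-2\eta)D+2\eta\gamma]$, and so
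\[
D\ \ge\ \frac{2\eta\gamma^2}{1-\gamma+2\eta\gamma}\ \ge\ \frac{\eta}{4(1-\gamma)}.
\]

For any output model, let $\ell_c(\theta_c)$ be its bisimulation error averaged over $(c,\pm1)$. This depends on $\theta$ only through $\theta_c$, and $\ell_c(1)+\ell_c(-1)\ge D$ by the triangle inequality. The uniform distribution on the states $(c,u)$ lies in $\cU_C$, so $\nC{\Delta}\ge\frac1K\sum_c\ell_c(\theta_c)$.

If two values of $\theta$ differ in one coordinate, their datasets have Kullback--Leibler divergence
\[
\frac{n}{KCA}\cdot2\eta\log\frac{1+2\eta}{1-2\eta}\ \le\ \frac{16n\eta^2}{KCA}\ \le\ \frac12.
\]
By Pinsker's inequality their total variation distance is at most $1/2$. The two expected values of $\ell_c$ therefore sum to at least $D/2$. Averaging over uniform $\theta$ gives $\E\nC{\Delta}\ge D/4\ge\eta/(16(1-\gamma))$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:leak}]
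The observations are $s_0$, a set of $3M$ middle states, and absorbing states \textsf{win}, \textsf{lose} and $w$. An environment has a type in $\{1,2\}$ and a set $I$ of $M$ middle states. The reward is $1$ at \textsf{win}, is $1$ at $w$ in type 1, and is $0$ otherwise. From $s_0$ the next state is uniform on $I$. From a middle state, the probabilities of $(\textsf{win},\textsf{lose},w)$ are
\[
\begin{array}{c|cc}
&\text{in }I&\text{outside }I\\\hline
\text{type 1}&(3/4,\,1/4,\,0)&(0,\,1/4,\,3/4)\\
\text{type 2}&(1/4,\,3/4,\,0)&(1/4,\,0,\,3/4).
\end{array}
\]
Both encoders merge the middle states. Model 1 merges $w$ with \textsf{win} and predicts a win with probability $3/4$. Model 2 merges $w$ with \textsf{lose} and predicts a win with probability $1/4$. Model $i$ is exact in type $i$, for every $I$.

Let $\xi$ give mass $1/4$ to each of $s_0$, \textsf{win} and \textsf{lose}, and spread mass $1/4$ uniformly on the middle states. Every state distribution reached from $s_0$ is at most $12\xi$.

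Draw $I$ uniformly, fix $n$, and let $M\to\infty$. With probability tending to one, the middle states that occur in the data are distinct. Given this event, their identities are uniform and independent of the rest of the data, by symmetry. The middle states drawn from $\xi$ belong to $I$ with limiting probability $1/3$, independently in the limit. Their successors therefore converge in law to independent draws from $(1/4,1/4,1/2)$, in both types. So the total variation distance between the two laws of the data tends to zero.

The two values of $(1-\gamma)V(s_0)$ are $3\gamma^2/4$ and $\gamma^2/4$. By Lemma~\ref{lem:metric}, a model with $\Delta(s_0)<\gamma^2/4$ identifies the type. For large $M$, every learner fails to do so with probability at least $1/3$ for some type and some $I$.
\end{proof}

\subsection{Local Bound}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Put $\lambda=\log(4N^2/\delta)$ and $x=\sqrt{\lambda/n}$. We apply Lemma~\ref{lem:select} with $\cU=\{\mu\}$, where $\mu$ is the empirical distribution of $s_1,\dots,s_n$.

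The residual at time $t$ lies in $[-1,1]$, and its mean given the history up to $s_t$ is $\bar E^l_{ij}(s_t)$. By the Azuma--Hoeffding inequality, $|\hat E^l_{ij}-\mu\bar E^l_{ij}|\le\sqrt2\,x$ with probability at least $1-2e^{-\lambda}$.

For a fixed $g:\cS\to[0,1]$, the conditional mean of $g(s_{t+1})$ is $\Pmax g(s_t)$. With probability at least $1-e^{-\lambda}$,
\[
\mu\Pmax g\ \le\ \frac1n\sum_{t=1}^ng(s_{t+1})+\frac{x}{\sqrt2}\ \le\ \mu g+\frac1n+\frac x{\sqrt2}\ \le\ \mu g+2x.
\]
By a union bound, both conditions hold with $\zeta=2x$ and $\eta=\sqrt2\,x$, except with probability at most $4N^2e^{-\lambda}=\delta$. Finally, $2\zeta+2\eta\le7x$.
\end{proof}

\subsection{Lower Bound for Self-Prediction}

Let $\rho=2^{-1/(2J)}$ and $\sigma=\sqrt{1-\rho^2}$. For $e\in(0,1]$ define
\begin{equation}\label{eq:step}
\tau=\min\Big\{\frac{\rho\sqrt e}2,\ \sigma\sqrt{\frac{1-e}2}\Big\},\qquad e'=(\rho\sqrt e-\tau)^2+\tau^2.
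\end{equation}
Then $\rho^2e/2\le e'\le\rho^2e$. The first lemma builds one move of the decoy, together with the cycle.

\begin{lemma}\label{lem:cycle}
There are jointly Gaussian variables $(z_m,z'_m)_{m\in\mathbb Z_4}$, each standard normal, such that:
\begin{enumerate}
\item their joint law is invariant under $m\mapsto m+1$;
\item $\E z_mz_{m+1}=1-e$ and $\E z'_mz'_{m+1}=1-e'$;
\item $z'_m-\rho z_m$ has variance $\sigma^2$ and is independent of $(z_m,z_{m+1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c,g,h_0,h_1$ be independent standard normals, and set $h_2=-h_0$ and $h_3=-h_1$. The law of $(h_m)$ is invariant under the shift, and $h_m,h_{m+1}$ are independent. Let $\alpha=\tau\sqrt{e/(1-e)}$ if $e<1$. If $e=1$, then $\tau=0$ and we let $\alpha=0$. By~\eqref{eq:step}, $\alpha^2+2\tau^2\le\sigma^2(2-e)/2\le\sigma^2$. Define
\begin{align*}
z_m&=\sqrt{1-e}\,c+\sqrt e\,h_m,\\
z'_m&=\rho z_m+\alpha c-\tau(h_m+h_{m+1})+\sqrt{\sigma^2-\alpha^2-2\tau^2}\;g.
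\end{align*}
Item 1 is clear. The variable $z'_m-\rho z_m$ has variance $\sigma^2$. Its covariance with each of $z_m$ and $z_{m+1}$ is $\alpha\sqrt{1-e}-\tau\sqrt e=0$. This proves item 3 and shows that $z'_m$ has unit variance.

Clearly $\E z_mz_{m+1}=1-e$. Put $p=\rho\sqrt e-\tau$. The variables $z'_m$ and $z'_{m+1}$ have the same component in the span of $c$ and $g$. Their remaining components are $ph_m-\tau h_{m+1}$ and $ph_{m+1}+\tau h_m$, which are uncorrelated and have variance $e'$. Hence $\E z'_mz'_{m+1}=1-e'$.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $e_0=1$, and obtain $e_{j+1}$ from $e_j$ by~\eqref{eq:step}. If $J\ge4200$, then $e_J\le2^{-J/2}$.
\end{lemma}

\begin{proof}
Since $e'\le\rho^2e$, we have $e_j\le2^{-1/4}\le7/8$ for $j\ge\lceil J/4\rceil$. Consider a step from such an index. If the first term attains the minimum in~\eqref{eq:step}, then $e'\le e/2$. Otherwise $\tau\ge\sigma/4$, and
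\[
e'=\rho^2e-2\tau(\rho\sqrt e-\tau)\le e-\tau\rho\sqrt e,\qquad\text{so}\qquad
\sqrt e-\sqrt{e'}\ge\frac{e-e'}{2\sqrt e}\ge\frac{\rho\sigma}8.
\]
We have $\rho^2\ge1/2$ and $\sigma^2=1-2^{-1/J}\ge1/(2J)$, so $\rho\sigma/8\ge1/(16\sqrt J)$. The second case thus occurs at most $16\sqrt J$ times. The number of halvings is at least $J-\lceil J/4\rceil-16\sqrt J\ge J/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:self}]
\emph{The latent MDP.} The states are $(t,v)$ with $t\in\{0,\dots,H+1\}$ and $v\in\mathbb R$, and absorbing states \textsf{win} and \textsf{lose}. The reward is $1$ at \textsf{win} and $0$ elsewhere. The actions are $\pm1$.
\begin{itemize}
\item At $t=0$, action $a$ leads to $(1,av)$.
\item At $1\le t\le H$, action $-1$ leads to \textsf{lose} and action $+1$ leads to $(t+1,v')$. If $k$ divides $t$, then $v'\sim\mathcal N(\rho v,\sigma^2)$, and we call the transition a \emph{move}. Otherwise $v'=v$.
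\item At $t=H+1$, both actions lead to \textsf{win} if $v>0$ and to \textsf{lose} otherwise.
\end{itemize}

\emph{The environments.} The observations are $(t,x_1,x_2)$, \textsf{win} and \textsf{lose}. Model $i$ uses the latent MDP above and the encoder $\phi_i(t,x_1,x_2)=(t,x_i)$, which fixes the absorbing states. In environment $i$, write $v=x_i$ and let $z$ be the other coordinate. The clock, the rewards and the transitions to absorbing states follow the latent rules for $v$. At $t=0$ both coordinates are multiplied by $a$. At the $j$-th move, $(v',z')$ is drawn from the conditional law of $(z'_0,z'_1)$ given $(z_0,z_1)=(v,z)$ in Lemma~\ref{lem:cycle}, with $e=e_{j-1}$. At other steps both coordinates are unchanged.

\emph{Claim 1.} Model $i$ is exact in environment $i$ by item 3 of Lemma~\ref{lem:cycle}. Let $\nu_t$ be the standard bivariate Gaussian law with correlation $1-e_j$, where $j$ is the number of moves that precede clock $t$. Define $C\xi$ to be $\nu_0$ at clock $0$, to be $2\nu_t$ at each clock $t\ge1$, and to give unit mass to each absorbing state. The total mass is $C=2H+5$, and $\xi$ is the same in both environments.

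Each action at clock $0$ carries $\nu_0$ to $\nu_1$. At a clock $1\le t\le H$, only action $+1$ continues, and it carries $\nu_t$ to $\nu_{t+1}$. Hence every policy maps $\cU_C$ into itself, and $\zeta_C=0$.

\emph{Claim 2.} Let $\mu_0$ be $\nu_0$ at clock $0$, under which $v$ and $z$ are independent. Let $\Phi$ be the standard normal distribution function. Since $\rho^J=2^{-1/2}$, playing $a$ and then always $+1$ wins with probability $\Phi(av)$. The optimal policy takes $a=\operatorname{sign}v$ and wins with probability $\E\Phi(|v|)=3/4$. The policy of the wrong model takes $a=\operatorname{sign}z$ and wins with probability $1/2$. A win is worth $\gamma^{H+2}/(1-\gamma)$, and $\gamma^{H+2}\ge1/4$.

\emph{Claim 3.} Call the starting clocks or absorbing states of the episodes, together with all their actions, the \emph{skeleton} of the data. It has the same law in both environments. Call it \emph{simple} if no episode contains two moves. With episodes cut after $k$ transitions, it is always simple. In a complete episode, a second move requires $k$ further actions $+1$ after the first. The skeleton is then simple except with probability at most $n2^{-k}$.

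Define the \emph{idealized} data of the wrong encoder by settling each transition from clock $H+1$ by the sign of $z$ instead of $v$, and adjusting the later rewards. Given the skeleton, $(v,z)$ has law $\nu_{H+1}$ at that clock. By Lemma~\ref{lem:decay}, their signs differ with probability
\[
\frac{\arccos(1-e_J)}\pi\le\sqrt{e_J}\le2^{-J/4}.
\]
So the idealized and actual data agree except with probability at most $n2^{-J/4}$.

Fix a simple skeleton and the randomness of the rule. We build four latent datasets $Z_0,\dots,Z_3$ with this skeleton. For each episode that starts at a clock, draw an independent copy of the variables in Lemma~\ref{lem:cycle}, using the value of $e$ at that clock. In $Z_m$, the real coordinate is $z_m$ at positive clocks before the move, and $z'_m$ after the move if there is one. At clock $0$ it is $az_m$, where $a$ is the action taken there. At clock $H+1$ its own sign settles the outcome. By the definition of the environments and shift invariance, each pair $(Z_m,Z_{m+1})$ has the conditional law of the exact encoder's data paired with the wrong encoder's idealized data.

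Use $(Z_0,Z_1)$ and $(Z_2,Z_3)$ as samples from environment 1, and $(Z_1,Z_2)$ and $(Z_3,Z_0)$ as samples from environment 2. If the rule were right on all four, then
\[
G_1(Z_0)\le G_2(Z_1)\le G_1(Z_2)\le G_2(Z_3)\le G_1(Z_0).
\]
Two of these inequalities would be strict, because ties are broken in a fixed order. This is impossible. The conditional error probability on idealized data, averaged over the two environments, is therefore at least $1/4$. Average over the skeleton and the randomness of the rule, and subtract the two exceptional probabilities.

\emph{Claim 4.} Under $\mu_0$, the variables $\Phi(|v|)$ and $\Phi(|z|)$ are independent and uniform on $[1/2,1]$. By Lemma~\ref{lem:metric}, the wrong model has
\[
\nC{\Delta}\ \ge\ \gamma^{H+2}\,\E\big|\Phi(|v|)-\Phi(|z|)\big|\ =\ \frac{\gamma^{H+2}}6\ \ge\ \frac1{24}.
\]
With probability at least $1-\delta$, Theorem~\ref{thm:global} bounds the error of the selected model by
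\[
14H\sqrt{2(2H+5)\log(16/\delta)/n}.
\]
This is below $1/24$ once $n$ exceeds a constant multiple of $H^3\log(2/\delta)$.
\end{proof}

\end{document}
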